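\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ord}{ord}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}

\title{\bfseries Two-Scale Hankel Rigidity and Logarithmic Chirps\\
in Sparse Mellin Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric samples of a sparse Mellin sum generate Hankel matrices of finite
rank. We prove a converse. Suppose that a measurable function has finite Hankel
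rank at two incommensurate scales $q_1,q_2$, each on a set of base points of
positive measure. Then the tails of almost all these sample sequences come from
one finite sum of terms $(\log x)^d x^\alpha e^{2\pi i\beta(\log x)^2}$.
Nonzero chirp rates $\beta$ can occur exactly when $(\log q_1/\log q_2)^2$ is
rational. Validating the sparse model therefore requires more of the scales than
removing aliasing does: the ratio $\sqrt2$ removes aliasing but does not
validate the model. The number of terms is at most the product of the two ranks,
and this bound is sharp. The proof rests on a classification of the double
sequences whose rows and columns satisfy linear recurrences of bounded order.
\end{abstract}

\section{Introduction}

Prony-type methods on the positive half-line begin by assuming that the unknown
function is a Mellin sum,
\begin{equation}\label{eq:model}
f(x)=\sum_{\ell=1}^{K}P_\ell(\log x)\,x^{\alpha_\ell},
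\qquad \alpha_\ell\in\C,
\end{equation}
with distinct exponents and nonzero polynomials $P_\ell$. Its order is
$r=\sum_\ell(\deg P_\ell+1)$. For every base point $x_0>0$ and every scale
$q\in(0,1)$, the matrices
\begin{equation}\label{eq:hankel}
H_m^{(q)}[f;x_0]=\bigl(f(x_0q^{a+b})\bigr)_{a,b=0}^{m-1}
\end{equation}
then have rank at most $r$. Deng and Yang \cite{DengYang} derive this structure
from dilation covariance. For constant $P_\ell$, and under separation and
matching hypotheses, they show that two scales with
$\log q_1/\log q_2\notin\Q$ determine the complex exponents.

We ask whether the same two scales can establish the model itself. Does finite
Hankel rank at both scales force $f$ to be a Mellin sum? Kronecker's theorem
\cite{Kronecker} turns finite rank into a recurrence along each grid, but the
coefficients of that recurrence may vary arbitrarily with the base point. One
scale is therefore not enough: if $w$ and $\alpha$ are any functions invariant
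under $x\mapsto qx$, then $w(x)x^{\alpha(x)}$ has rank at most one everywhere.

With two scales the answer depends on the square of the logarithmic ratio. We
show that a measurable function with bounded rank at two incommensurate scales
has, almost everywhere, the form
\begin{equation}\label{eq:answer}
f(x)=\sum_{\beta}e^{2\pi i\beta(\log x)^2}f_\beta(x),
\qquad \beta(\log q_1)^2,\ \beta(\log q_2)^2\in\Q,
\end{equation}
where the sum is finite and each $f_\beta$ is a Mellin sum. Conversely, every
such function has bounded rank at both scales. The converse of the Hankel
factorization thus holds exactly when $(\log q_1/\log q_2)^2\notin\Q$. The pair
used for de-aliasing in \cite[Experiment~III]{DengYang} has ratio $\sqrt2$ and
is among the exceptions. The main result, Theorem~\ref{thm:main}, needs no
uniform rank bound. Finite rank on sets of base points of positive measure
already determines a function \eqref{eq:answer} that generates the tails of the
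samples.

In logarithmic coordinates, the vanishing of $\det H_{r+1}^{(q)}$ is
Popoviciu's functional equation \cite{Popoviciu}. When it is imposed for all
steps and all base points, its continuous solutions are exponential polynomials
\cite{GhiorcoiasiuRoscau,Rado}; Almira \cite{Almira2020} treats several
variables under the same hypothesis. Results that use only two steps go back to
Montel \cite{Montel}, and those known to us concern linear equations with
coefficients in a prescribed class. The coefficients are constants in
\cite{AnseloneKorevaar,Almira2016}, and polynomials or rational functions in
\cite{BezivinGramain,SchafkeSinger}. In those results an irrational ratio of
the steps suffices. Alekseyev and Khomovsky \cite{AlekseyevKhomovsky} observe
that one step does not suffice for the determinant equation. The two-step
problem for this nonlinear equation, and the exceptional family in
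\eqref{eq:answer}, do not seem to have been considered.

The proof has an algebraic part and an ergodic part. The first shows that a
double sequence whose rows and columns satisfy recurrences of bounded order is a
sum of exponential polynomials multiplied by factors $p^{mn}$. This is a
discrete counterpart of Ronkin's theorem on separately exponential-polynomial
functions of continuous variables \cite{Ronkin}, which we do not use. The
factors $p^{mn}$ have the same form as the multiplier $q^{\kappa ij}$ of
\cite{DengYang}. The second part applies this classification to the samples
$f(x_0q_1^mq_2^n)$ and determines which multipliers are compatible with
measurability.

Section~\ref{sec:chirps} computes the Hankel rank of the functions
\eqref{eq:answer}. Section~\ref{sec:arrays} classifies separately recurrent
arrays, and Section~\ref{sec:rigidity} proves the main theorem.
Section~\ref{sec:design} gives the criterion for the scales, two tests based on
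restricted data, and examples.

\section{Hankel rank and logarithmic chirps}
\label{sec:chirps}

We use the coordinate $t=-\log x$ and write
$$
u(t)=f(e^{-t}),\qquad h_j=-\log q_j>0,\qquad \e(s)=e^{2\pi is}.
$$
The samples become $u(t+nh_j)$, and Mellin sums become exponential polynomials
in $t$.

An exponential polynomial on $\Z$, $\Z^2$, $\R$ or $\C$ is a finite sum of
polynomials multiplied by nowhere vanishing exponentials. Its \emph{order} is
the dimension of the span of its translates. The sequence $\sum_zP_z(n)z^n$ has
order $\sum_z(\deg P_z+1)$, summed over its \emph{nodes}, the numbers $z$ with
$P_z\ne0$. The analogous formula holds on $\R$ and $\C$. A sequence on $\Z$ has
order at most $r$ exactly when it satisfies a nontrivial recurrence
$\sum_{a=0}^rc_ay_{n+a}=0$.

The following standard facts are used without comment. Order is subadditive and
submultiplicative. It is preserved by translation and by multiplication with an
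exponential, and it does not increase on restriction to an arithmetic
progression. A sequence of order at most $r$ with $r$ consecutive zeros
vanishes. Finally, the sequences $n^dz^n$ with $z\ne0$ are linearly independent
over any field of characteristic zero containing the nodes.

For a sequence $y$, set $D_k(n)=\det(y_{n+a+b})_{a,b=0}^{k-1}$ and $D_0=1$.

\begin{lemma}\label{lem:hankel}
\begin{enumerate}[label=(\roman*)]
\item If $y:\Z\to\C$ has order $k$, its two-sided Hankel matrix has rank $k$
and $D_k$ has no zeros.
\item A sequence $y:\Z\to\C$ has order at most $r$ if and only if
$D_{r+1}\equiv0$.
\item Each term of a sequence of order at most $r$ is a Borel function of any
$2r$ consecutive terms.
\item Let $y$ be defined on an interval or half-line $J\subset\Z$. Suppose that
the matrix $(y_{n+a})$, with $0\le a\le r$ and $n,n+r\in J$, has rank at most
$r$. After $r$ points are removed from each finite end of $J$, the sequence $y$
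agrees with a sequence on $\Z$ of order at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), any $k$ consecutive translates form a basis of the span of all
translates, and an element of this span is determined by $k$ consecutive values.
This also gives one direction of (ii).

For the other direction, let $k\le r$ be least with $D_{k+1}\equiv0$. If $k=0$,
then $y=0$. Otherwise the Desnanot--Jacobi identity gives
$$
D_k(n)D_k(n+2)-D_k(n+1)^2=D_{k+1}(n)D_{k-1}(n+2)=0.
$$
A zero of $D_k$ would propagate in both directions, so $D_k$ has no zeros. Among
the vectors $(y_n,\ldots,y_{n+k})$, any $k$ consecutive ones are thus
independent and any $k+1$ consecutive ones are dependent. They all lie in one
hyperplane, which is the required recurrence.

In (iii), the order is the largest $k\le r$ with $D_k(n)\ne0$, and Cramer's rule
gives the recurrence. In (iv), take a linear relation among the rows and discard
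the zero coefficients at its two ends. The remaining recurrence can be solved
forward and backward.
\end{proof}

For $\beta\in\R$ let $\chi_\beta(t)=\e(\beta t^2)$. Then
\begin{equation}\label{eq:chirp}
\chi_\beta(t+nh)=\chi_\beta(t)\,\e(2\beta ht)^n\,\e(\beta h^2n^2),
\end{equation}
and the last factor is periodic in $n$ when $\beta h^2\in\Q$. Set
\begin{equation}\label{eq:rates}
\cB=\{\beta\in\R:\ \beta h_1^2\in\Q,\ \beta h_2^2\in\Q\}
=\begin{cases}
\{0\},&(h_1/h_2)^2\notin\Q,\\
h_1^{-2}\Q,&(h_1/h_2)^2\in\Q.
\end{cases}
\end{equation}
This set is unchanged when $h_1,h_2$ are replaced by positive integer multiples.

\begin{definition}
An \emph{admissible sum} is a finite sum
$g=\sum_{\beta\in\cB}\chi_\beta g_\beta$, where each $g_\beta$ is an exponential
polynomial on $\R$. Its \emph{length} is $\ell(g)=\sum_\beta\ord g_\beta$.
\end{definition}

The representation is unique, because the functions
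$t^de^{\alpha t}\chi_\beta(t)$ are linearly independent. Admissible sums are
precisely the functions \eqref{eq:answer}.

\begin{proposition}[Ranks of an admissible sum]\label{prop:ranks}
Let $g$ be admissible. For $j=1,2$ there is an integer $r_j(g)$ such that
$(g(t+nh_j))_{n\in\Z}$ has order at most $r_j(g)$ for every $t$, with equality
outside a countable set. If $h_1/h_2\notin\Q$, then
\begin{equation}\label{eq:length}
\ell(g)\le r_1(g)\,r_2(g).
\end{equation}
\end{proposition}

\begin{proof}
Fix $h=h_j$. Since $\e(\beta h^2n^2)$ is periodic, there is a finite expansion
\begin{equation}\label{eq:expansion}
\e(\beta h^2n^2)\,g_\beta(t+nh)
=\sum_z\sum_{d=0}^{d_{\beta,z}}\phi_{\beta,z,d}(t)\,n^dz^n
\end{equation}
with entire coefficients, the leading ones not identically zero. Put
$r_{j,\beta}=\sum_z(d_{\beta,z}+1)$ and $r_j(g)=\sum_\beta r_{j,\beta}$. By
\eqref{eq:chirp}, the possible nodes of $(g(t+nh))_n$ are $z\,\e(2\beta ht)$.
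The order is at most $r_j(g)$, with equality unless two of these numbers
coincide or a leading coefficient vanishes. This happens for only countably many
$t$.

By \eqref{eq:expansion}, the translates of $g_\beta$ by $h_j\Z$ span a space of
dimension at most $r_{j,\beta}$. As in \cite[Theorem~2.1]{Almira2016}, its
translates by $h_1\Z+h_2\Z$ then span a space of dimension at most
$r_{1,\beta}r_{2,\beta}$. If the ratio is irrational, this subgroup is dense and
the space contains every translate. Summing over $\beta$ gives
\eqref{eq:length}.
\end{proof}

\section{Separately recurrent arrays and bilinear multipliers}
\label{sec:arrays}

An array is a function $F:\Z^2\to\C$, with rows $F(\cdot,n)$ and columns
$F(m,\cdot)$. Let $\cA_r$ be the set of arrays all of whose rows and columns
have order at most $r$. Different rows and columns may satisfy different
recurrences. To describe $\cA_r$, we will interpolate the rows by entire
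functions and apply the following lemma.

\begin{lemma}\label{lem:roots}
Let $U\subset\C$ be a disk and let
$$
u_n(s)=\sum_{l=1}^{K}B_l(s,n)\,w_l(s)^n,\qquad s\in U,\quad n\in\Z.
$$
Assume that the $w_l$ are distinct zero-free holomorphic functions generating a
torsion-free multiplicative group, and that the $B_l$ are nonzero polynomials in
$n$ with holomorphic coefficients. If every $u_n$ is an exponential polynomial
of order at most $k$, then $w_l(s)=b_le^{v_ls}$ for constants $b_l,v_l$, and
the coefficients of each $B_l$ are exponential polynomials in $s$.
\end{lemma}

\begin{proof}
Write $W_k[\phi]=\det(\phi^{(a+b)})_{a,b=0}^{k}$. This is the Wronskian of
$\phi,\phi',\ldots,\phi^{(k)}$. A holomorphic function on a disk is therefore an
exponential polynomial of order at most $k$ exactly when $W_k[\phi]\equiv0$.

We first reduce to one term. A torsion-free abelian group admits a total order
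compatible with its operation; fix one, and let $w_K$ be the largest $w_l$.
Differentiation in $s$ maps $Bw^n$ to $(\partial_sB+nBw'/w)w^n$. Hence
$$
0=W_k[u_n]=\sum_wC_w(s,n)\,w(s)^n,
$$
where $w$ runs over the distinct products of $k+1$ of the $w_l$, and each $C_w$
is a polynomial in $n$. The term with $w=w_K^{k+1}$ equals $W_k[B_Kw_K^n]$. By
linear independence over the field of meromorphic functions on $U$, it vanishes
for every $n$. Thus $B_Kw_K^n$ has order at most $k$, and the sum of the other
terms has order at most $2k$. By induction on $K$, it suffices to treat
$u_n=Bw^n$.

Write $w=e^\psi$. Let $d$ be the degree of $B$ in $n$, let $c(s)$ be its leading
coefficient, and choose $s_0$ with $c(s_0)\ne0$. As $n\to+\infty$,
$$
n^{-d}\,w(s_0)^{-n}\,e^{-\sqrt n\,\psi'(s_0)\sigma}\,
u_n\bigl(s_0+\sigma/\sqrt n\bigr)
\longrightarrow c(s_0)\,e^{\psi''(s_0)\sigma^2/2}
$$
locally uniformly in $\sigma$. Each function on the left is annihilated by
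$W_k$, and so is the limit. The function $e^{\gamma\sigma^2}$ is an exponential
polynomial only for $\gamma=0$. Hence $\psi''$ vanishes on a dense subset of
$U$, and $\psi$ is affine. Now $B(\cdot,n)=w^{-n}u_n$ is an exponential
polynomial for every $n$, and interpolation in $n$ gives the same property for
its coefficients.
\end{proof}

\begin{theorem}[Classification of separately recurrent arrays]\label{thm:arrays}
An array belongs to $\cA_r$ for some $r$ if and only if
\begin{equation}\label{eq:array}
F(m,n)=\sum_{k=1}^{K}p_k^{mn}\,G_k(m,n),
\end{equation}
where $p_k\in\C\setminus\{0\}$ and the $G_k$ are exponential polynomials on
$\Z^2$.
\end{theorem}

\begin{proof}
The rows and columns of \eqref{eq:array} have order at most $\sum_k\ord G_k$.
Conversely, let $F\in\cA_r$. We may treat the residue classes of $m$ or $n$
modulo any $N$ separately. Indeed, the indicator of a residue class is an
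exponential polynomial, and after a choice of $N$th roots the substitution
$m\mapsto(m-m_0)/N$ preserves the form \eqref{eq:array}.

\emph{Step 1: a ring of rows.} The nodes of the rows $0,\ldots,2r-1$ generate a
finitely generated group. For a suitable $N$, its $N$th powers form a free
abelian group $\Gamma$. Replacing $F$ by $F(m_0+Nm,n)$, we may assume that these
rows belong to the ring $\cR$ of exponential polynomials on $\Z$ with nodes in
$\Gamma$. Choose a homomorphism $\lambda:\Gamma\to\C$ with $e^{\lambda(z)}=z$.
The linear map
$$
\iota:\ m^dz^m\longmapsto s^de^{\lambda(z)s}
$$
embeds $\cR$ in the ring of entire functions, and it preserves orders and values
at the integers. In particular, $\cR$ is an integral domain.

\emph{Step 2: every row lies in $\cR$.} Let $k$ be the largest order of a
column; we may assume $k\ge1$. Let $A_0(m),\ldots,A_k(m)$ be the cofactors of
the last row of $(F(m,a+b))_{a,b=0}^{k}$. They involve only the rows
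$0,\ldots,2k-1$ of $F$, so $A_a\in\cR$. Moreover,
\begin{equation}\label{eq:rowrec}
\sum_{a=0}^{k}A_a(m)\,F(m,n+a)=0,\qquad m,n\in\Z,
\end{equation}
since the left side is the determinant of $k+1$ rows of the Hankel matrix of
column $m$. If that column has order $k$, then $A_k(m)=D_k(0)$ and
$A_0(m)=\pm D_k(1)$ are nonzero by Lemma~\ref{lem:hankel}(i). Thus $A_0$ and
$A_k$ are nonzero elements of $\cR$.

Suppose that $0\ne A\in\cR$, that $y$ is an exponential polynomial on $\Z$, and
that $Ay\in\cR$. Write $y=\sum_cc^my_c$, with $y_c\in\cR$ and the numbers $c$ in
distinct cosets of $\Gamma$. The nodes of $c^mAy_c$ lie in $c\Gamma$. For
$c\notin\Gamma$ we obtain $Ay_c=0$, and hence $y_c=0$. Therefore $y\in\cR$.
Solving \eqref{eq:rowrec} forward and backward now shows that every row lies in
$\cR$.

\emph{Step 3: the characteristic roots.} The entire functions
$u_n=\iota(F(\cdot,n))$ have order at most $r$ and satisfy
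$\sum_a\iota(A_a)u_{n+a}=0$. Choose a disk $U$ on which the roots of
$\sum_a\iota(A_a)w^a$ are holomorphic and zero-free. Solve the recurrence over
the field of meromorphic functions on $U$, and shrink $U$ to avoid the poles of
the coefficients. This gives
$$
u_n(s)=\sum_lB_l(s,n)\,w_l(s)^n
$$
with $B_l$ polynomial in $n$. The $w_l$ generate a finitely generated group.
After passing to a residue class of $n$, merging equal roots and discarding zero
terms, we may assume that this group is torsion-free. Lemma~\ref{lem:roots}
yields
$$
u_n(s)=\sum_le^{v_lsn}\,b_l^n\,B_l(s,n),
$$
where the coefficients of $B_l$ are exponential polynomials. The identity
extends from $U$ to $\C$. Setting $s=m$ and $p_l=e^{v_l}$ gives
\eqref{eq:array}.
\end{proof}

If $\zeta$ is a root of unity, then $\zeta^{mn}$ is periodic in both variables
and hence an exponential polynomial. Terms of \eqref{eq:array} can therefore be
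merged until no ratio $p_k/p_l$ with $k\ne l$ is a root of unity and no $G_k$
vanishes identically. Such a representation is called \emph{reduced}.

\begin{proposition}\label{prop:unique}
The summands of a reduced representation, and the numbers $p_k$ modulo roots of
unity, are determined by $F$. For each $c$, a given summand can be written as
$p^{mn}G$ with $\ord G\le c$ for only finitely many $p$.
\end{proposition}

\begin{proof}
Suppose that $\sum_kp_k^{mn}G_k=0$ and no ratio $p_k/p_l$ with $k\ne l$ is a
root of unity. The nodes of row $n$ of the $k$th summand lie in $p_k^nZ$ for a
fixed finite set $Z$. These sets are pairwise disjoint for large $n$. Hence
$G_k(m,n)=0$ for all $m$ and all large $n$, and $G_k=0$. This proves uniqueness.

Now let $G\ne0$ and $G'=\zeta^{mn}G$ both have order at most $c$. The nodes of
the rows of $G$ and of $G'$ lie in sets $Z$ and $Z'$ with at most $c$ elements
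each. If row $n$ is nonzero, then $\zeta^n\in Z'/Z$. Among any $c$ consecutive
rows one is nonzero, since the columns have order at most $c$. Among
$c(c^2+1)$ consecutive rows there are thus two with the same value of $\zeta^n$.
So $\zeta$ is a root of unity of bounded order.
\end{proof}

The next lemma recognizes an element of $\cA_r$ from finitely many rows and
columns. For $r\ge1$, set
\begin{equation}\label{eq:ML}
M=(r+1)!\,r^{r+1},\qquad L=M+2r.
\end{equation}
A determinant of size $r+1$ whose entries are sequences of order at most $r$ has
order at most $M$. Note also that $M\ge2r$.

\begin{lemma}[Extension from a block]\label{lem:block}
Let $I,J$ be sets of $L$ consecutive integers. Let $U_n$, $n\in J$, and $V_m$,
$m\in I$, be sequences of order at most $r$ with $U_n(m)=V_m(n)$ on $I\times J$.
Then a unique $F\in\cA_r$ has these rows and columns. Its entries are Borel
functions of the values on $I\times J$.
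\end{lemma}

\begin{proof}
Consider the matrix $(U_{n+a}(m))$ with $0\le a\le r$ and $n,n+r\in J$. As a
function of $m$, each minor of size $r+1$ has order at most $M$ and vanishes on
$I$. It therefore vanishes on $\Z$. Let $J^\circ$ consist of the middle $M$
elements of $J$. By Lemma~\ref{lem:hankel}(iv), for every $m$ there is a
sequence $F(m,\cdot)$ of order at most $r$ with $F(m,n)=U_n(m)$ for
$n\in J^\circ$.

For fixed $m$, the sequence $n\mapsto\det(F(m+a+b,n))_{a,b=0}^{r}$ has order at
most $M$ and vanishes on $J^\circ$, hence everywhere. Thus $F\in\cA_r$ by
Lemma~\ref{lem:hankel}(ii). Comparison on $J^\circ$ gives $F(m,\cdot)=V_m$ for
$m\in I$, and comparison on $I$ then gives $F(\cdot,n)=U_n$ for $n\in J$.
Uniqueness and Borel dependence follow from Lemma~\ref{lem:hankel}(iii), applied
first to rows and then to columns.
\end{proof}

\section{Two-scale rigidity and model order}
\label{sec:rigidity}

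In this section $h_1/h_2\notin\Q$ and $\Lambda=h_1\Z+h_2\Z$. Irrational
rotations are ergodic, so a $\Lambda$-invariant measurable function on $\R$ is
constant almost everywhere. Changing a function on a null set affects the
samples only for a null set of base points. We may therefore take the sampled
function to be Borel.

\subsection{Twisted recurrences}

The first lemma uses the Fourier argument familiar from Anzai's skew products
\cite{Anzai}.

\begin{lemma}\label{lem:eigen}
Let $\phi$ be measurable and not almost everywhere zero. Suppose that
$$
\phi(t+h_1)=\xi_1\phi(t),\qquad
\phi(t+h_2)=\xi_2\,\e(\nu t/h_1)\,\phi(t)
$$
almost everywhere, with $\xi_1\xi_2\ne0$ and $\nu\in\Z$. Then $\nu=0$, and
$\xi_j=e^{\alpha h_j}$, $j=1,2$, for some $\alpha\in\C$.
\end{lemma}

\begin{proof}
After multiplying $\phi$ by an exponential, we may assume that $\xi_1=1$ and
regard $\phi$ as a function on $\R/h_1\Z$. Its zero set is invariant and hence
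null. The distribution of $\log|\phi|$ is invariant under translation by
$\log|\xi_2|$, so $|\xi_2|=1$. Then $|\phi|$ is invariant and hence constant.
The Fourier coefficients satisfy
$$
\e(kh_2/h_1)\,\widehat\phi(k)=\xi_2\,\widehat\phi(k-\nu).
$$
They are square summable and not all zero, so $\nu=0$. For a nonzero coefficient
we obtain $\xi_2=\e(kh_2/h_1)$, and $\alpha=2\pi ik/h_1$ has the required
property.
\end{proof}

\begin{lemma}\label{lem:twisted}
Let $g$ be measurable and not almost everywhere zero, and let
$\delta h_1h_2\in\Q$. Suppose that $g$ satisfies a nontrivial
constant-coefficient recurrence with step $h_1$, and that $\chi_\delta g$
satisfies one with step $h_2$, both almost everywhere. Then $\delta=0$, and $g$
is almost everywhere equal to an exponential polynomial.
\end{lemma}

\begin{proof}
Choose $N\ge1$ with $\nu=2\delta Nh_1h_2\in\Z$, and define
$$
(T_1\phi)(t)=\phi(t+h_1),\qquad
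(T_2\phi)(t)=\frac{(\chi_\delta\phi)(t+Nh_2)}{\chi_\delta(t)}
=\e(\delta N^2h_2^2)\,\e(\nu t/h_1)\,\phi(t+Nh_2).
$$
These operators are invertible and commute. For each of them, a nonzero
polynomial in the operator annihilates $g$. Hence the functions $T_1^aT_2^bg$,
$a,b\in\Z$, span a finite-dimensional invariant space $V$, which contains a
common eigenvector. Lemma~\ref{lem:eigen}, with steps $h_1$ and $Nh_2$, gives
$\nu=0$. Thus $\delta=0$.

Now $V$ is invariant under a dense group of translations, and we follow
\cite{AnseloneKorevaar}. In the topology of local convergence in measure,
translation is continuous and finite-dimensional subspaces are closed. So all
translations preserve $V$ and act on it as a continuous one-parameter group. If
$\Phi$ is the column vector of a basis of $V$, there is a matrix $A$ with
$\Phi(t+s)=e^{sA}\Phi(t)$ for almost every $(t,s)$. By Fubini's theorem we may
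fix $t$, and the conclusion follows.
\end{proof}

\subsection{Bounded rank at almost every base point}

We use the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kechris} in the
following form. Let $X\subset\R$ be Borel, let $Y$ be a standard Borel space,
and let $S\subset X\times Y$ be a Borel set with nonempty sections over $X$.
Then $S$ contains the graph of a Lebesgue measurable map $X\to Y$.

\begin{proposition}\label{prop:global}
Let $u:\R\to\C$ be measurable. Suppose that, for almost every $t$, both
sequences $(u(t+nh_j))_{n\in\Z}$ have order at most $r$. Then $u$ is almost
everywhere equal to an admissible sum.
\end{proposition}

\begin{proof}
For $t$ in a $\Lambda$-invariant Borel set of full measure, the array
$$
F_t(m,n)=u(t+mh_1+nh_2)
$$
belongs to $\cA_r$. A representation \eqref{eq:array} is described by a finite
list of integers and complex numbers, and being a reduced representation of
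$F_t$ is a Borel condition on $t$ and this list. By Theorem~\ref{thm:arrays} and
the selection theorem, we may choose such a representation measurably in $t$.
Denote its multipliers by $p_k(t)$.

\emph{Step 1: the multipliers are constant.} Let $\Pi_c(t)$ be the set of $p$
for which some summand of $F_t$ can be written as $p^{mn}G$ with $\ord G\le c$.
By Proposition~\ref{prop:unique}, this set is finite and independent of the
choice made. Translating $p^{mn}G$ replaces $G$ by a translate multiplied by an
exponential. Hence $\Pi_c$ is $\Lambda$-invariant.

The only candidates for elements of $\Pi_c(t)$ are the countably many numbers
$\zeta p_k(t)$, with $\zeta$ a root of unity, and order is a Borel function of
an array. For every disk $O$ with rational center and radius, the set
$\{t:\Pi_c(t)\cap O\ne\emptyset\}$ is therefore measurable and invariant, so it
is null or of full measure. These conditions determine a finite set. Thus each
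$\Pi_c$ is constant almost everywhere.

Taking the union over $c$, we obtain fixed numbers $p_1,\ldots,p_K$ and, for
almost every $t$, a reduced representation $F_t=\sum_kp_k^{mn}G_{k,t}$ that is
measurable in $t$. Put $u_k(t)=G_{k,t}(0,0)$. Then $u=\sum_ku_k$, and uniqueness
of the summands gives $u_k(t+mh_1+nh_2)=p_k^{mn}G_{k,t}(m,n)$. It suffices to
treat each $u_k$ separately. We may thus assume that
\begin{equation}\label{eq:single}
u(t+mh_1+nh_2)=p^{mn}G_t(m,n),\qquad G_t\ne0.
\end{equation}

\emph{Step 2: the value of the multiplier.} From \eqref{eq:single},
$$
G_{t+h_1}(m,n)=p^nG_t(m+1,n),\qquad G_{t+h_2}(m,n)=p^mG_t(m,n+1).
$$
Let $P_t$ be the monic polynomial of least degree that, evaluated at the shift
in $m$, annihilates every row of $G_t$. It is given by the first linear
dependence among the successive shifts of $G_t$, so it is measurable in $t$.
Also $P_t(0)\ne0$. Its degree is $\Lambda$-invariant and hence equal to a
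constant $N\ge1$, and
$$
P_{t+h_1}(z)=P_t(z),\qquad P_{t+h_2}(z)=p^NP_t(z/p).
$$
Lemma~\ref{lem:eigen}, applied to $\phi(t)=P_t(0)$, gives $p^N=\e(kh_2/h_1)$ for
some $k\in\Z$. With $\beta_1=k/(2Nh_1^2)$, it follows that
\begin{equation}\label{eq:beta}
\beta_1h_1^2\in\Q,\qquad p\,\e(-2\beta_1h_1h_2)\ \text{is a root of unity}.
\end{equation}

\emph{Step 3: removal of the chirp.} Set $g=u/\chi_{\beta_1}$. Expanding the
square in $\chi_{\beta_1}$ and using \eqref{eq:beta}, we find
$$
g(t+mh_1+nh_2)=\e(-\beta_1h_2^2n^2)\,\widetilde G_t(m,n),
$$
where $\widetilde G_t$ is an exponential polynomial on $\Z^2$. All rows of this
array therefore have a common annihilating polynomial. The monic one of least
degree is measurable in $t$. It is also $\Lambda$-invariant, since a translation
by $\Lambda$ only shifts and relabels the rows. Hence it is constant, and $g$
satisfies a constant-coefficient recurrence with step $h_1$.

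Exchange the two scales in Steps 2 and 3. This gives $\beta_2$ such that
$\beta_2h_2^2\in\Q$, the number $p\,\e(-2\beta_2h_1h_2)$ is a root of unity, and
$u/\chi_{\beta_2}$ satisfies a constant-coefficient recurrence with step $h_2$.
For $\delta=\beta_1-\beta_2$ we have $\delta h_1h_2\in\Q$ and
$\chi_\delta g=u/\chi_{\beta_2}$. By Lemma~\ref{lem:twisted}, $\beta_1=\beta_2$
and $g$ is almost everywhere an exponential polynomial. The common value belongs
to $\cB$, so $u=\chi_{\beta_1}g$ is admissible.
\end{proof}

\subsection{Finite rank on sets of positive measure}

We now return to the one-sided samples in \eqref{eq:hankel}. Let
$$
R_j(t)=\operatorname{rank}\bigl(u(t+(a+b)h_j)\bigr)_{a,b\ge0},
\qquad E_j=\{t\in\R:R_j(t)<\infty\}.
$$

\begin{theorem}[Two-scale rigidity]\label{thm:main}
Let $h_1/h_2\notin\Q$ and let $u:\R\to\C$ be measurable. Suppose that $E_1$ and
$E_2$ both have positive measure. Then there is a unique admissible sum $g$ such
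that, for $j=1,2$ and almost every $t\in E_j$,
\begin{equation}\label{eq:main}
u(t+nh_j)=g(t+nh_j)\qquad\text{for all }n\ge R_j(t).
\end{equation}
If $R_j\le r_j$ on a set of positive measure for $j=1,2$, then
$\ell(g)\le r_1r_2$. If $(h_1/h_2)^2\notin\Q$, then $g(-\log x)$ is a Mellin
sum.
\end{theorem}

\begin{proof}
Fix $r\ge1$ so large that both sets
$$
E_j^r=\{t:\ |t|\le r,\ R_j(t)\le r\}
$$
have positive measure, and put $Y_j=E_j^r+h_j\Z$. For $t\in E_j^r$,
Lemma~\ref{lem:hankel}(iv) extends $(u(t+nh_j))_{n\ge R_j(t)}$ to a sequence on
$\Z$ of order at most $R_j(t)$. Denote its terms by $u_j(t+nh_j)$. Two base
points on the same grid give the same extension, since the extensions agree for
large $n$. By Lemma~\ref{lem:hankel}(iii), $u_j$ is a Borel function on $Y_j$.
Moreover,
\begin{equation}\label{eq:tail}
u_j=u\quad\text{on }Y_j\cap[T,\infty),\qquad T=r+r\max(h_1,h_2).
\end{equation}

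Let $L$ be as in \eqref{eq:ML}. Translation is continuous in $L^1(\R/h_1\Z)$, so
$\bigcap_{a=0}^{L-1}(Y_1-as)$ has positive measure whenever $s$ is close enough
to $h_1\Z$. Choose such a value $s=k_2$ among the positive integer multiples of
$h_2$. In the same way, choose a positive integer multiple $k_1$ of $h_1$ such
that $\bigcap_{a=0}^{L-1}(Y_2-ak_1)$ has positive measure.

For fixed $t$, call row $n$ \emph{known} if $t+nk_2\in Y_1$, and column $m$
\emph{known} if $t+mk_1\in Y_2$. For known rows and columns, respectively, set
$$
U_n(m)=u_1(t+mk_1+nk_2),\qquad V_m(n)=u_2(t+mk_1+nk_2).
$$
These sequences have order at most $r$. By \eqref{eq:tail}, they agree at their
crossing whenever $t+mk_1+nk_2\ge T$. The rotations by $k_2$ modulo $h_1$ and by
$k_1$ modulo $h_2$ are ergodic. For almost every $t$ there are therefore blocks
of $L$ consecutive known rows, and of $L$ consecutive known columns, with
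arbitrarily large indices. Choose a block $J$ of rows and a block $I$ of columns
all of whose crossings lie in $[T,\infty)$. Lemma~\ref{lem:block} gives an array
$F_t\in\cA_r$ containing them.

We claim that $F_t$ contains all known rows and columns. A known column with
$m\ge\min I$ agrees with $F_t$ on $J$, and hence everywhere. Any known row then
agrees with $F_t$ on a sufficiently distant block of known columns, and hence
everywhere. Finally, any known column agrees with $F_t$ on a sufficiently
distant block of known rows, and hence everywhere.

Thus $F_t$ does not depend on the choice of $I$ and $J$. The function
$\widetilde u(t)=F_t(0,0)$ is measurable, as one sees by taking the first
suitable pair of blocks in a fixed enumeration. It satisfies
$$
\widetilde u(t+mk_1+nk_2)=F_t(m,n),\qquad
\widetilde u=u_j\ \text{almost everywhere on }Y_j.
$$
Proposition~\ref{prop:global}, with steps $k_1,k_2$, shows that $\widetilde u$
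is almost everywhere equal to an admissible sum $g$; the set $\cB$ is the same
for both pairs of steps. This proves \eqref{eq:main} for almost every
$t\in E_j^r$.

Admissible sums are real analytic, so two of them that agree on a set of
positive measure are equal. Hence $g$ is unique and independent of $r$, and
letting $r\to\infty$ proves \eqref{eq:main} on $E_j$. If $R_j\le r_j$ on a set
of positive measure, then $(g(t+nh_j))_{n\in\Z}$ has order at most $r_j$ for
uncountably many $t$. Proposition~\ref{prop:ranks} gives $r_j(g)\le r_j$ and
$\ell(g)\le r_1r_2$. The last assertion follows from \eqref{eq:rates}.
\end{proof}

The restriction to tails in \eqref{eq:main} is necessary. Adding to $f$ a
function supported in $x\ge1$ changes only finitely many samples on each grid
and preserves finite rank. Measurability is also necessary, since any function
that is constant on the cosets of $\Lambda$ has rank at most one at both scales.

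\section{Scale design, finite tests, and examples}
\label{sec:design}

\subsection{Scales that validate the model}

\begin{corollary}[Scale criterion]\label{cor:scales}
For $q_1,\ldots,q_s\in(0,1)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $(\log q_j/\log q_k)^2\notin\Q$ for some pair $j,k$.
\item For every $r\ge1$, each measurable $f$ with
$\det H_{r+1}^{(q_j)}[f;x_0]=0$ for all $j$ and almost every $x_0$ is almost
everywhere equal to a Mellin sum of order at most $r^2$.
\item Each real analytic $f$ with $\det H_2^{(q_j)}[f;x_0]=0$ for all $j$ and
all $x_0$ is a Mellin sum.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i) and keep only the pair in question. By Lemma~\ref{lem:hankel}(ii),
the two-sided sample sequences have order at most $r$ at almost every base
point. Propositions~\ref{prop:global} and~\ref{prop:ranks}, with $\cB=\{0\}$,
give (ii). Clearly (ii) implies (iii). If (i) fails, there is $\beta\ne0$ with
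$\beta h_j^2\in\Z$ for all $j$. By \eqref{eq:chirp}, $\chi_\beta$ has rank one
at every scale $q_j$, so (iii) fails.
\end{proof}

Condition (i) holds for any two multiplicatively independent algebraic scales,
such as $1/2$ and $1/3$. Indeed, by the Gelfond--Schneider theorem
\cite{Baker}, an irrational ratio of logarithms of algebraic numbers is
transcendental. It also holds for $q_1,q_2,q_1q_2$ whenever $h_1/h_2\notin\Q$,
because rationality of both $(h_1/h_2)^2$ and $(1+h_1/h_2)^2$ would make
$h_1/h_2$ rational. In contrast, one chirp has rank one at all the scales
$q^{\sqrt j}$, $j\ge1$, simultaneously.

\subsection{One base point and finite windows}

For analytic functions, the test needs only the $4r+1$ samples $f(x_0q_j^n)$,
$0\le n\le2r$, $j=1,2$.

\begin{corollary}\label{cor:test}
Let $(\log q_1/\log q_2)^2\notin\Q$, let $f$ be real analytic on $(0,\infty)$,
and draw $x_0$ from a distribution without atoms. If $f$ is a Mellin sum of
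order at most $r$, both determinants $\det H_{r+1}^{(q_j)}[f;x_0]$ vanish. If
$f$ is not a Mellin sum of order at most $r^2$, then almost surely at least one
of them is nonzero.
\end{corollary}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:hankel}(ii). In the second case,
Corollary~\ref{cor:scales} shows that one determinant is not identically zero in
$x_0$. It is analytic, so its zero set is countable.
\end{proof}

For measurable functions, a bounded range of $x$ suffices. Its size does not
depend on how well $h_1/h_2$ is approximated by rationals.

\begin{corollary}[Finite window]\label{cor:window}
Let $h_1/h_2\notin\Q$, and let $u$ be measurable on a closed interval $[A,B]$
with $B-A\ge Lh_1+2rh_2$, where $L$ is given by \eqref{eq:ML}. Suppose that, for
$j=1,2$ and almost every $t$, the Hankel matrix with $r+1$ rows formed from all
the samples in $(t+h_j\Z)\cap[A,B]$ has rank at most $r$. Then $u$ agrees almost
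everywhere on $[A+rh_1,B-rh_1]$ with an admissible sum of length at most $r^2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:hankel}(iii) and (iv), the restriction of $u$ to the smaller
interval extends to a measurable function $u_1$ on $\R$ that has order at most
$r$ along almost every grid of step $h_1$. The function
$$
\Delta(t)=\det\bigl(u_1(t+(a+b)h_2)\bigr)_{a,b=0}^{r}
$$
vanishes almost everywhere on an interval of length $Mh_1$. For almost every
$t$, the sequence $m\mapsto\Delta(t+mh_1)$ thus has order at most $M$ and has
$M$ consecutive zeros. Hence $\Delta=0$ almost everywhere on $\R$. Apply
Lemma~\ref{lem:hankel}(ii) and Propositions~\ref{prop:global}
and~\ref{prop:ranks} to $u_1$.
\end{proof}

\subsection{Example I: a chirp with an exact two-scale fit}

Take the scales $q_1=e^{-0.8}$ and $q_2=e^{-0.8\sqrt2}$ of
\cite[Experiment~III]{DengYang}, and set
$$
f(x)=e^{2\pi i\beta(\log x)^2},\qquad \beta=1/0.64.
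$$
Then $\beta h_1^2=1$ and $\beta h_2^2=2$. At every base point,
$$
f(x_0q_j^n)=f(x_0)\,\bigl(q_j^{\alpha}\bigr)^n,\qquad
\alpha=4\pi i\beta\log x_0,\qquad j=1,2,\quad n\in\Z.
$$
The data on both grids are exactly those of the one-term Mellin sum
$f(x_0)(x/x_0)^\alpha$. The ranks agree, the weights match, and the nodes are
compatible with a single exponent. No test based on these two grids can reject
the fit, although $f$ is not a Mellin sum. This is consistent with the recovery
theorem of \cite{DengYang}, which assumes the model. The discrepancy appears at
$x_0q_1q_2$, where the true and fitted values differ by the factor
$\e(2\beta h_1h_2)=\e(2\sqrt2)\ne1$.

\subsection{Example II: sharpness of the order bound}

For $h_1/h_2\notin\Q$ and $r_1,r_2\ge1$, let
$$
g(t)=\Biggl(\sum_{a=0}^{r_1-1}\e(at/h_2)\Biggr)
\Biggl(\sum_{b=0}^{r_2-1}\e(bt/h_1)\Biggr).
$$
The second factor is constant on each grid of step $h_1$, so the rank at that
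scale is at most $r_1$. Likewise, the rank at the second scale is at most $r_2$.
The frequencies $a/h_2+b/h_1$ are distinct, and hence $\ell(g)=r_1r_2$. The
bound in Theorem~\ref{thm:main} is thus attained for every incommensurate pair
of scales and every pair of ranks.

\section{Conclusion}

Finite Hankel rank at two incommensurate scales characterizes Mellin sums up to
an explicit family of logarithmic chirps. That family is absent exactly when the
squared ratio of the logarithmic steps is irrational. The two ranks also bound
the model order, and their product is the optimal bound.

All results here concern exact data. The window in Corollary~\ref{cor:window}
grows faster than exponentially in $r$ and is not claimed to be sharp. We do not
know whether a window linear in $r$ suffices, and we have not treated matrices
that are only approximately of low rank.

\begin{thebibliography}{99}

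\bibitem{AlekseyevKhomovsky} M.~A. Alekseyev and D.~I. Khomovsky, Dodgson
condensation and vaporisation: recurrences for structured determinants,
arXiv:2611.40011, 2026.

\bibitem{Almira2016} J.~M. Almira, On Popoviciu--Ionescu functional equation,
arXiv:1604.00616, 2016.

\bibitem{Almira2020} J.~M. Almira, On Popoviciu--Ionescu functional equation in
one and several variables, arXiv:2001.01951, 2020.

\bibitem{AnseloneKorevaar} P.~M. Anselone and J.~Korevaar, Translation invariant
subspaces of finite dimension, \emph{Proc. Amer. Math. Soc.} 15 (1964),
747--752.

\bibitem{Anzai} H.~Anzai, Ergodic skew product transformations on the torus,
\emph{Osaka Math. J.} 3 (1951), 83--99.

\bibitem{Baker} A.~Baker, \emph{Transcendental Number Theory}, Cambridge
University Press, 1975.

\bibitem{BezivinGramain} J.-P. B\'ezivin and F.~Gramain, Solutions enti\`eres
d'un syst\`eme d'\'equations aux diff\'erences, \emph{Ann. Inst. Fourier} 43
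(1993), 791--814.

\bibitem{DengYang} Z.~Deng and X.~Yang, Dilation-covariant Hankel pencils for
multiscale recovery of sparse Mellin spectra, arXiv:2609.06661, 2026.

\bibitem{GhiorcoiasiuRoscau} N.~Ghiorcoiasiu and H.~Roscau, L'int\'egration
d'une \'equation fonctionnelle, \emph{Mathematica (Cluj)} 4(27) (1962), 21--32.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory},
Springer, 1995.

\bibitem{Kronecker} L.~Kronecker, Zur Theorie der Elimination einer Variabeln
aus zwei algebraischen Gleichungen, \emph{Monatsber. K\"onigl. Preuss. Akad.
Wiss. Berlin} (1881), 535--600.

\bibitem{Montel} P.~Montel, Sur quelques extensions d'un th\'eor\`eme de Jacobi,
\emph{Prace Mat.-Fiz.} 44 (1937), 315--329.

\bibitem{Popoviciu} T.~Popoviciu, Sur quelques \'equations fonctionnelles,
\emph{Acad. R. P. Rom\^ine Fil. Cluj Stud. Cerc. \c Sti. Ser. I} 6 (1955),
37--49.

\bibitem{Rado} F.~Rad\'o, Caract\'erisation de l'ensemble des int\'egrales des
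\'equations diff\'erentielles lin\'eaires homog\`enes \`a coefficients constants
d'ordre donn\'e, \emph{Mathematica (Cluj)} 4(27) (1962), 131--143.

\bibitem{Ronkin} A.~L. Ronkin, Quasipolynomials, \emph{Funct. Anal. Appl.} 12
(1978), 321--323.

\bibitem{SchafkeSinger} R.~Sch\"afke and M.~F. Singer, Consistent systems of
linear differential and difference equations, \emph{J. Eur. Math. Soc.} 21
(2019), 2751--2792.

\end{thebibliography}

\end{document}
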